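# The Precision Floor of Low-Precision Kernel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, May, Dao and Ré (2019) guarantee that $b$-bit random Fourier features give a $(\Delta_1,\Delta_2)$-spectral approximation of $K+\lambda I$ only for $\Delta_2\gtrsim 4^{-b}/\lambda$. We determine how far this floor can be lowered by arbitrary features with $2^b$ values each, including data-dependent ones. Consider a radial kernel whose frequency distribution has a finite mean and a positive continuous density satisfying two monotonicity conditions. We prove that the smallest $\lambda$ at which every data set has a $b$-bit $(1/2,1)$-spectral approximation is the Legendre transform of the kernel's variogram, evaluated at $\Theta(2^{-b})$. New unbiased random features attain it. The rate $4^{-b}$ is therefore optimal for the Gaussian kernel, but not for Matérn kernels of smoothness $\nu\le1$. For Matérn kernels we also determine, up to constants, the best worst-case $\Delta_2$ for all $b$ and $\lambda$, and the optimal number of features on well-spread data in fixed dimension.

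## 1 INTRODUCTION

Kernel approximation methods replace an $n\times n$ kernel matrix $K$ by $ZZ^T$, where $Z$ holds $m$ features for each data point. To reduce the memory that $Z$ occupies, Zhang et al. (2019) proposed low-precision random Fourier features (LP-RFFs), which stochastically round the features of Rahimi and Recht (2007) to $b$ bits. They measure the quality of an approximation by the smallest $\Delta_1,\Delta_2\ge 0$ such that

$$(1-\Delta_1)(K+\lambda I)\preceq ZZ^T+\lambda I\preceq(1+\Delta_2)(K+\lambda I),\tag{1}$$

and they bound the risk of fixed design ridge regression in these terms.

Their main theorem has a floor. However many features are used, it requires $\lambda\ge\delta_b^2$ and $\Delta_2\ge\delta_b^2/\lambda$, where $\delta_b^2=2/(2^b-1)^2$. It also uses a number of features proportional to $n/\lambda$. We ask which of these requirements come from stochastic rounding, and which are forced by having only $2^b$ values per feature.

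The answer depends on the kernel through its variogram $\gamma(t)$, the drop in the kernel over a distance $t$. Informally, a feature with $2^b$ values that changes by a constant amount must make jumps whose squares sum to at least about $2^{-b}$. Its mean squared increment at distance $t$ is then at least about $t2^{-b}$. The kernel accounts for only $\gamma(t)$ of this, so the regularizer must absorb the rest. Maximizing over $t$ gives the Legendre transform

$$\Lambda(h)=\max_{0\le t\le1}\big(ht-\gamma(t)\big)\qquad\text{at } h\asymp2^{-b}.$$

We prove this lower bound for all $b$-bit feature matrices on well-spread data (Theorem 1). We then match it for every *regular* kernel, a class that includes the Gaussian kernel and the Matérn kernels with $\nu>1/2$ (Theorem 2). Our features put most of the quantization error at frequencies that the kernel already contains, and the sampling distribution is corrected so that this error causes no bias. Table 1 lists the resulting floors.

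**Table 1.** The smallest $\lambda$, up to constants, at which every data set has a $b$-bit feature matrix satisfying (1) with $(\Delta_1,\Delta_2)=(1/2,1)$. The last row is classical.

| Kernel | LP-RFF guarantee | Optimal value |
|---|---|---|
| Gaussian, or Matérn with $\nu>1$ | $4^{-b}$ | $4^{-b}$ |
| Matérn, $\nu=1$ | $4^{-b}$ | $4^{-b}/b$ |
| Matérn, $1/2<\nu<1$ | $4^{-b}$ | $4^{-b\nu/(2\nu-1)}$ |
| Matérn, $\nu\le1/2$ | $4^{-b}$ | $0$ |

For Matérn kernels with $\nu>1/2$ we go further. Below the floor, the best worst-case $\Delta_2$ grows like $\lambda^{-(1-1/(2\nu))}$ rather than $\lambda^{-1}$ (Theorem 3). Above the floor, on well-spread data in fixed dimension, the optimal number of features is of the order of the full-precision count plus $n/\lambda$ times the floor (Theorem 4).

Section 2 gives the definitions, Section 3 the lower bound, and Section 4 the construction. Section 5 treats Matérn kernels, Section 6 discusses related work, and Section 7 concludes. The theorems are proved in the appendices.

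## 2 THE PRECISION FLOOR

In this section we define the feature matrices we compare and the kernel quantities that govern them. All kernels are continuous and shift-invariant on $\mathbb R^d$, with $k(x,x)=1$. We take $\lambda>0$ and write $q=2^b$ for an integer $b\ge1$.

### 2.1 Low-Precision Feature Matrices

**Definition 1.** A vector is *$b$-bit* if its entries take at most $q$ distinct values. A matrix $Z\in\mathbb R^{n\times m}$ is $b$-bit if each column is. It is *$(\Delta_1,\Delta_2)$-accurate* if it satisfies (1). The *precision floor* $\lambda^*(b)$ is the infimum of the $\lambda$ for which every finite data set has a $(1/2,1)$-accurate $b$-bit matrix, with any number of columns.

Each column may have its own codebook and may depend on the whole data set. Quantized Nyström features, for example, are covered.

**Definition 2.** The *variogram* of $k$ is $\gamma(t)=\max_{\|x-y\|\le t}(1-k(x,y))$. Its *Legendre transform* is $\Lambda(h)=\max_{0\le t\le1}(ht-\gamma(t))$.

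The function $\Lambda$ is convex and non-decreasing, with $\Lambda(0)=0$.

### 2.2 Regular Kernels

**Definition 3.** A kernel is *regular* if $k(x,y)=\mathbb E\cos(R\,U^T(x-y))$, where:

1. $U$ is standard Gaussian or uniform on the unit sphere.
2. $R$ is independent of $U$, has a positive continuous density $p$ on $(0,\infty)$, and has $\mathbb ER<\infty$.
3. $rp(r)$ is non-decreasing near $0$, and $r^2p(r)$ is non-increasing near $\infty$.

The Gaussian kernel is regular, with $U$ on the sphere and $p(r)\propto r^{d-1}e^{-r^2/2}$. The Matérn kernel of smoothness $\nu$ has Gaussian $U$ and $p(r)\propto r^{-2\nu-1}e^{-\nu/r^2}$, so it is regular for $\nu>1/2$.

## 3 A LOWER BOUND FOR ALL LOW-PRECISION FEATURES

The lower bound does not require regularity. It holds on every data set that fills a cube finely enough.

**Definition 4.** A data set of $n$ points is *$(\beta,L_0)$-spread* if, for every positive integer $L\le L_0$, each of the $L^d$ half-open grid cells of side $1/L$ in $[0,1)^d$ contains at least $\beta n/L^d$ points.

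A regular grid is $(2^{-d},n^{1/d})$-spread. By a Chernoff bound, an i.i.d. sample from a density that is at least $2\beta$ on the cube is $(\beta,c(n/\log n)^{1/d})$-spread with high probability.

**Theorem 1.** *Suppose $k(0,e_1)<1$, and let $\beta>0$. There are $c,C>0$, depending only on $k$ and $\beta$, with the following property. Let $h=c2^{-b}$. Assume that $\Lambda(h)>0$, that the data are $(\beta,Ch/\Lambda(h))$-spread, and that $\lambda\le cn$. If a $b$-bit matrix $Z\in\mathbb R^{n\times m}$ is $(1/2,\Delta_2)$-accurate with $\Delta_2\le1$, then*

$$\Delta_2\ \ge\ c\,\frac{\Lambda(h)}{\lambda}\,\max\Big\{1,\frac nm\Big\}.$$

The proof is in Appendix B. For a twice differentiable kernel, $\gamma(t)=O(t^2)$ and so $\Lambda(h)\gtrsim h^2$ for small $h$. This gives the following corollary.

**Corollary 1.1.** *Suppose also that $\gamma(t)=O(t^2)$. On $(\beta,C2^b)$-spread data with $\lambda\le cn$, every $(1/2,\Delta_2)$-accurate $b$-bit matrix with $\Delta_2\le1$ satisfies*

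$$\Delta_2\ge c\,4^{-b}/\lambda\qquad\text{and}\qquad m\ge c\,4^{-b}\,n/\lambda .$$

For such kernels and data, no method improves the order of the LP-RFF floor in the range $\Delta_2\le1$. At a fixed precision, no method avoids the factor $n/\lambda$ either, even if it starts from Nyström features or samples by leverage scores.

## 4 STAIRCASE RANDOM FEATURES

We now construct features that attain the lower bound. We replace the cosine by a staircase with slightly smoothed edges. The flat parts lie at or near codebook values, so stochastic rounding adds noise mainly at the edges.

### 4.1 Method Details

For an integer $1\le J\le q-1$, define

$$S_J(\theta)=\cos\Big(\frac\pi J\,\mathrm{round}\Big(\frac{J\theta}\pi\Big)\Big).$$

This function takes the $J+1$ values $\cos(\pi i/J)$. Let $M=\lfloor(q-1)/J\rfloor$. In each gap $[u,v]$ between consecutive values, place the points $u+(v-u)\sin^2(\pi i/2M)$ for $0\le i\le M$. The resulting codebook has $JM+1\le q$ points. Let $Q_J$ denote unbiased stochastic rounding to the two neighboring codebook points.

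Let $\xi$ have density proportional to $(\sin(u/4)/u)^4$. Its characteristic function $\chi$ is the Parzen window. We use only that $\chi$ vanishes outside $[-1,1]$ and that $\max\{0,1-6u^2\}\le\chi(u)\le1$.

The method has two parameters. The first is the law of a pair $(J,\Omega)$, where $\Omega>0$ is a cutoff frequency. The second is a function $0\le f\le p$ with $\mu=\int f>0$. One feature is generated as follows.

1. Draw independently $(J,\Omega)$, $U$, a radius $R$ with density $f/\mu$, and a uniform phase $\theta_0\in[0,2\pi)$. Put $\eta=R/\Omega$.
2. If $J\eta\le1/4$, let $\varphi(\theta)=\mathbb E_\xi S_J(\theta+\eta\xi)$. Otherwise let $\varphi=\cos$. Let $a$ be the coefficient of $\cos\theta$ in the Fourier series of $\varphi$.
3. Rounding independently for each data point, output
$$z_i=\frac{\sqrt{2\mu}}a\,Q_J\big(\varphi(R\,U^Tx_i+\theta_0)\big).$$

### 4.2 Theoretical Results

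**Theorem 2.** *Let $k$ be regular. There is a constant $C$, depending only on $p$, such that for every $b\ge1$ there is a data-independent random $b$-bit feature $z$ with $|z_i|\le3$ and*

$$\mathbb E\,zz^T=K+\varepsilon I,\qquad 0\le\varepsilon\le\Lambda(C2^{-b}),$$

*on every data set. Suppose further that $\lambda\ge\varepsilon$, that $\Delta,\delta\in(0,1)$, and that $m\ge24(n/\lambda)\Delta^{-2}\log(2n/\delta)$. Then $m$ independent copies of $z/\sqrt m$ form a $(\Delta,\Delta+\varepsilon/\lambda)$-accurate matrix with probability at least $1-\delta$.*

The proof is in Appendix C. Together, the two theorems determine the floor.

**Corollary 2.1.** *For every regular kernel there are $c,C>0$ such that, for all $b\ge1$,*

$$\Lambda(c2^{-b})\le\lambda^*(b)\le\Lambda(C2^{-b}).$$

*Proof.* A regular kernel is radial and has $k(0,e_1)<1$. Its restriction to a line has the same variogram. Apply Theorem 1 to a fine grid on that line, and use $c\Lambda(h)\ge\Lambda(ch)$ for $c\le1$. The upper bound follows from Theorem 2 and Fact 1 in Appendix A. ∎

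### 4.3 Implementation Considerations

The function $f$ in the proof of Theorem 2 is a geometrically convergent series with $p/2\le f\le p$. One can skip this correction and take $f=p$. The bound on $\varepsilon$ is unchanged, and then $K\preceq\mathbb Ezz^T-\varepsilon I\preceq\frac32K$. The codebooks are non-uniform, unlike those of LP-RFFs. We have not optimized constants or run experiments.

## 5 MATÉRN KERNELS

In this section we find the best $\Delta_2$ and the best number of features for Matérn kernels. Here $\gamma(t)=\mathbb E(1-e^{-t^2R^2/2})$. On $(0,1]$, this has order $t^{2\nu}$ for $\nu<1$, order $t^2\log(e/t)$ for $\nu=1$, and order $t^2$ for $\nu>1$. Hence for $\nu>1/2$ and each fixed $c>0$,

$$\Lambda(c2^{-b})\asymp\varepsilon_b:=\begin{cases}4^{-b\nu/(2\nu-1)},&1/2<\nu<1,\\ 4^{-b}/b,&\nu=1,\\ 4^{-b},&\nu>1.\end{cases}$$

For $\nu\le1/2$ we set $\varepsilon_b=0$, since one-bit features then reproduce $K$ exactly (Fact 3).

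### 5.1 The Optimal $\Delta_2$

Zhang et al. (2019) observe large values of $\Delta_2$ at very low precision, a range that Theorem 1 does not cover. Let $\Delta_2^*(b,\lambda)$ be the infimum of the $\Delta_2$ for which every finite data set has a $(1/2,\Delta_2)$-accurate $b$-bit matrix.

**Theorem 3.** *For the Matérn kernel with $\nu>1/2$, and for all $d\ge1$, $b\ge1$ and $\lambda>0$,*

$$\Delta_2^*(b,\lambda)\asymp\min\Big\{\frac{\varepsilon_b}\lambda,\ \Big(\frac{\varepsilon_b}\lambda\Big)^{1-\frac1{2\nu}}\Big\}.$$

*The constants depend only on $\nu$, and the upper bound holds with $\Delta_1=0$.*

The proof is in Appendix D.1.

### 5.2 Number of Features vs. Precision

Let $m^*(b)$ be the smallest number of columns of a $(1/2,1)$-accurate $b$-bit matrix for a given data set. Write $N=n/\lambda$ and $m_0=N^{d/(2\nu+d)}$.

**Theorem 4.** *For the Matérn kernel with $\nu>0$, there is $C=C(\nu,d,\beta)$ with the following property. Suppose that $N\ge C$, and that the data lie in $[0,1)^d$ and are $(\beta,\,CN^{\max\{1,\nu\}/(2\nu+d)}\log N)$-spread. Then for every $b\ge1$ with $\lambda\ge C\varepsilon_b$,*

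$$m^*(b)\asymp m_0+N\varepsilon_b ,$$

*with constants depending only on $\nu$, $d$ and $\beta$.*

The proof is in Appendix D.2. The features in its upper bound depend on the data. The term $m_0$ is necessary even at full precision.

Zhang et al. (2019, Appendix C) anticipate an optimal precision for LP-RFFs under a memory budget. Theorem 4 answers the analogous question over all feature matrices, when memory is the $bm$ bits stored per data point.

**Corollary 4.1.** *Assume the conditions of Theorem 4 and $\lambda\ge C$. If $\nu\le1/2$, then $\min_b b\,m^*(b)\asymp m_0$, and one bit attains this order. If $\nu>1/2$, then $\min_b b\,m^*(b)\asymp m_0\log N$, and $m^*(b)=O(m_0)$ exactly when*

$$b\ \ge\ \frac{\min\{2\nu-1,\nu\}}{2\nu+d}\log_2N-\frac{\mathbf 1\{\nu=1\}}2\log_2\log N-O(1).$$

*Proof.* The case $\nu\le1/2$ is immediate. For $\nu>1/2$, the threshold solves $N\varepsilon_b\asymp m_0$. Each bit removed below it multiplies $N\varepsilon_b$ by at least $4$, so smaller precisions cannot reduce $b\,m^*(b)$ by more than a constant factor. ∎

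## 6 RELATED WORK

**Quantized random features.** The closest work is Zhang et al. (2019), whose criterion (1) extends that of Avron et al. (2017). Li and Li (2021) study Lloyd–Max and non-uniform stochastic quantizers for random Fourier features. Wang and Mahoney (2026) derive scaling laws for SGD with stochastic rounding.

Zhang, Kannan, Cloninger and Saab (2021) sum blocks of $\ell$ Sigma-Delta quantized features and obtain a floor on $\Delta_2$ of order $4^{-b}/(\ell\lambda)$. Each sum takes up to $\ell(2^b-1)+1$ values, so this floor is no smaller than the inverse square of the codebook size divided by $\lambda$. We know of no earlier lower bound for (1) that gives the dependence on $b$ for arbitrary $b$-bit features.

It is known that a periodic nonlinearity turns a kernel into a mixture of its dilations (Boufounos et al., 2017; Schellekens and Jacques, 2020). We use this identity in Lemma 8. Our contributions there are the choice of nonlinearity, its rounding variance, and the cancellation of the dilations.

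**Number of features.** Avron et al. (2017) show that classical random Fourier features can require $\Omega(n/\lambda)$ samples. Leverage score sampling reduces the count to about the effective dimension (Avron et al., 2017; Bach, 2017). Corollary 1.1 shows that, for smooth kernels on spread data, this reduction is lost at fixed precision.

**Random fields with few values.** Indicator variograms obey a triangle inequality, which excludes smooth covariances (Matheron, 1989). This is a qualitative one-bit precursor of Theorem 1. Emery and Lantuéjoul (2026) and Emery et al. (2026) study which second moments are compatible with a prescribed set of values. Exact discrete representations of the exponential kernel go back to Switzer (1965); see also O'Reilly and Tran (2022).

Two ideas from other fields guided our proofs. The balance between increments and distance to a codebook resembles the phase transition energy of Modica and Mortola (1977). The $r^{-2}$ spectral tail produced by jumps is Porod's law from scattering theory.

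## 7 CONCLUSION

For regular kernels, the precision floor is the Legendre transform of the variogram at $\Theta(2^{-b})$. LP-RFFs attain its order for twice differentiable kernels, and staircase features attain it for the whole class. Our lower bounds concern criterion (1) with a common precision for all features. They do not rule out small prediction risk without (1), or savings from mixed precision or from applying a decoder to the stored bits.

## A NOTATION AND BACKGROUND

The constants $c,C$ may change from line to line. They depend only on the quantities named in the theorem being proved. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$. We use three known facts.

**Fact 1.** The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. Rescaling a $b$-bit vector keeps it $b$-bit. Hence, for a bounded random $b$-bit vector $z$, there is a finite $b$-bit matrix $Z$ with $ZZ^T=\mathbb Ezz^T$.

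**Fact 2** (Cohen et al., 2016, Section 4, extending Batson et al., 2012). Suppose $\|A\|\le1$ and $\|A\|_F^2\le S$, where $S\ge1$. Then there is a diagonal matrix $\Pi$ with $O(S)$ nonzero entries such that $\|(\Pi A)^T(\Pi A)-A^TA\|\le1/2$.

**Fact 3.** For the Matérn kernel with $\nu\le1/2$, there is a $\pm1$-valued random feature with $\mathbb Ezz^T=K$.

To see this, take a stationary isotropic Poisson hyperplane process in which a segment of length $t$ is crossed $ut/2$ times on average. Let $z(x)$ be $-1$ raised to the number of hyperplanes separating $x$ from the origin. Then $\mathbb Ez(x)z(y)=e^{-u\|x-y\|}$, which settles $\nu=1/2$. For $\nu<1/2$, randomize $u$ according to the Bessel function identity $t^\nu\mathsf K_\nu(t)=c_\nu\int_1^\infty e^{-tu}(u^2-1)^{-\nu-1/2}\,du$.

## B PROOF OF THE LOWER BOUND

We first show that a vector with few values has large increments. We then show that (1) limits the increments of $Z$.

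**Lemma 5.** *If a finite sequence $y$ takes at most $q$ values, then there is a set $W$ of fewer than $q$ indices with $\operatorname{osc}(y)\le\sum_{i\in W}|y_i-y_{i-1}|$.*

*Proof.* Form the graph whose vertices are the values of $y$ and whose edges are the pairs $\{y_{i-1},y_i\}$. It is connected. A shortest path from the minimum to the maximum has fewer than $q$ edges. ∎

**Lemma 6.** *If $Z\in\mathbb R^{n\times m}$ satisfies $ZZ^T\preceq\rho K+\tau I$ with $\rho,\tau\ge0$, then for every matrix $D$ with $n$ columns,*

$$\|DZ\|_F^2\le\rho\operatorname{tr}(DKD^T)+\tau\|D\|^2\min\{m,n\}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $DZ$. Its rank is at most $\min\{m,n\}$, and

$$\|DZ\|_F^2=\operatorname{tr}(\Pi DZZ^TD^T\Pi)\le\rho\operatorname{tr}(\Pi DKD^T\Pi)+\tau\operatorname{tr}(\Pi DD^T\Pi).$$

The last two traces are at most $\operatorname{tr}(DKD^T)$ and $\|D\|^2\operatorname{rank}\Pi$. ∎

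*Proof of Theorem 1.* Accuracy with $\Delta_2\le1$ gives

$$\tfrac12(K-\lambda I)\preceq ZZ^T\preceq2K+\Delta_2\lambda I.\tag{2}$$

Let $\Phi$ be the feature map of $k$, so that $\|\Phi(x)-\Phi(y)\|^2\le2\gamma(\|x-y\|)$. Put $a=\|\Phi(0)-\Phi(e_1)\|>0$. By the triangle inequality, $\gamma(t)>0$ for all $t>0$. Fix $r\in(0,1/2]$ with $2\gamma(r\sqrt d)\le a^2/16$.

*Step 1: paths through the data.* Let $L\ge2/r$ be an integer resolution at which the data are spread. Put $\ell=\lfloor rL\rfloor\ge rL/2$. Index the cells by $\{1,\dots,L\}^d$. In each cell, choose $n'=\lceil\beta n/L^d\rceil$ data points and label them $1,\dots,n'$.

For each label and each $(i_2,\dots,i_d)\in\{1,\dots,\ell\}^{d-1}$, form the path through the points with that label in the cells $(i,i_2,\dots,i_d)$, $i=1,\dots,L$. This gives $P=n'\ell^{d-1}$ disjoint paths, and

$$PL\ge P\ell\ge\beta'n,\qquad\beta'=\beta(r/2)^d.$$

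Let $D$ map a vector to its consecutive differences along the paths. Then $\|D\|^2\le4$. Consecutive points are within distance $\sqrt{d+3}/L$, so $\operatorname{tr}(DKD^T)\le2PL\,\gamma(\sqrt{d+3}/L)$.

*Step 2: the features vary along the paths.* Let $v$ equal $1$ on the first $\ell$ points of each path, $-1$ on the last $\ell$ points, and $0$ elsewhere. The images of these two groups under $\Phi$ are within $a/4$ of $\Phi(0)$ and $\Phi(e_1)$, respectively. Therefore $v^TKv\ge(P\ell a/2)^2$. Take $c\le\beta'a^2/16$. Since $\lambda\le cn$, (2) gives

$$\|Z^Tv\|^2\ge(P\ell a)^2/8-\lambda P\ell\ge(P\ell a)^2/16.$$

For a column $z$, Lemma 5 and the Cauchy–Schwarz inequality give

$$|v^Tz|\le\ell\sum_{\text{paths}}\operatorname{osc}(z|_{\text{path}})\le\ell\sqrt{Pq}\,\|Dz\|.$$

Hence $\|DZ\|_F^2\ge Pa^2/(16q)$. Apply Lemma 6 and divide by $4PL$ to obtain

$$\frac{a^2}{64qL}-\gamma\Big(\frac{\sqrt{d+3}}L\Big)\le\frac{\Delta_2\lambda\min\{m,n\}}{\beta'n}.\tag{3}$$

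*Step 3: the choice of $L$.* Require also $c\le\min\{\gamma(r/2),\ a^2/(128\sqrt{d+3}),\ \beta'\}$. Let $t$ attain the maximum in $\Lambda(h)$, where $h=c/q$. Since $\Lambda(h)>0$, we have $t\ge\Lambda(h)/h$. We also have $\gamma(t)<c$, so $t<r/2$.

Set $L=\lceil\sqrt{d+3}/t\rceil$ and $C=2\sqrt{d+3}$. Then $2/r\le L\le C/t\le Ch/\Lambda(h)$, so (3) applies. Its left side is at least $ht-\gamma(t)=\Lambda(h)$. Rearranging proves the theorem. ∎

## C THEORETICAL GUARANTEES FOR STAIRCASE FEATURES

Let $k$ be regular, and put $g(r)=r^2p(r)$. Fix $r_0\ge1$ such that $g$ is non-increasing on $[r_0,\infty)$. Since $\int g(r)\,dr/r=\mathbb ER<\infty$, we have $g(r)\to0$ as $r\to\infty$. By Definition 3 and compactness, there is $B\ge1$ with

$$s\,p(s)\le B\,r\,p(r)\qquad(0<s\le r\le r_0).\tag{4}$$

For integrable $f$, let $K[f]$ have entries $\int f(r)\,\mathbb E\cos(rU^T(x_i-x_j))\,dr$. Then $K[p]=K$, and $K[f]\succeq0$ whenever $f\ge0$.

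### C.1 The Second Moment of One Feature

**Lemma 7.** *Stochastic rounding of $y\in[u,v]$ to the points $u+(v-u)\sin^2(\pi i/2M)$, $0\le i\le M$, has variance at most $10(y-u)(v-y)/M^2$.*

*Proof.* By scaling and symmetry, assume $[u,v]=[0,1]$ and $y=\sin^2\vartheta$ with $0\le\vartheta\le\pi/4$. Let $\delta=\pi/(2M)$ and $i\delta\le\vartheta\le(i+1)\delta$. The variance is the product of the distances from $y$ to its two neighbors. Since $\sin^2A-\sin^2A'=\sin(A-A')\sin(A+A')$, it is at most

$$\big(\vartheta^2-(i\delta)^2\big)\big(((i+1)\delta)^2-\vartheta^2\big).$$

This is at most $\delta^2\vartheta^2$ if $i=0$, and at most $(\delta^2/4)(2\vartheta)(3\vartheta)$ if $i\ge1$. Finally, $y(1-y)=\sin^2(2\vartheta)/4\ge4\vartheta^2/\pi^2$, and $3\pi^4/32<10$. ∎

**Lemma 8.** *There is $C_0$, depending only on $p$, with the following property. For each law of $(J,\Omega)$ there is a positivity-preserving linear operator $T$ such that, for every admissible $f$, the feature of Section 4.1 satisfies $|z_i|\le3$ and*

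$$\mathbb Ezz^T=K[f+Tf]+\varepsilon I,\qquad0\le\varepsilon\le C_0\,q^{-2}\,\mathbb E[J/\Omega].\tag{5}$$

*Moreover,*

$$Tp(r)\le\begin{cases}C_0\,p(r)\,\mathbb E[J^{-2}],&r\le r_0,\\ C_0\,r^{-2}\,\mathbb E\big[\mathbf 1\{\Omega\ge r\}/J\big],&r>r_0.\end{cases}\tag{6}$$

*Proof. Step 1: Fourier series.* The function $\exp(\mathrm i\frac\pi J\mathrm{round}(J\theta/\pi)-\mathrm i\theta)$ has period $\pi/J$ and equals $e^{-\mathrm i\theta}$ for $|\theta|<\pi/(2J)$. Its Fourier coefficient at frequency $2Jl$ is therefore $\frac{2J}\pi\sin(\frac\pi{2J})\frac{(-1)^l}{1+2Jl}$. Multiplying by $e^{\mathrm i\theta}$ and taking real parts gives

$$S_J(\theta)=a_J\Big(\cos\theta+\sum_{j\in H_J}\pm\frac{\cos j\theta}j\Big),\qquad H_J=\{j\ge2:\ j\equiv\pm1\ (\mathrm{mod}\ 2J)\}.$$

Here $a_J=\frac{2J}\pi\sin\frac\pi{2J}$ for $J\ge2$. For $J=1$ the terms combine in pairs, and $a_1=4/\pi$. In all cases $0.9\le a_J\le1.3$. Each $j\in H_J$ has the form $2Jl\pm1\ge Jl$ with $l\ge1$.

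When $J\eta\le1/4$, smoothing multiplies the $j$th coefficient by $\chi(j\eta)$, and $\chi(\eta)\ge5/8$. Otherwise $a=1$. Thus $a\ge1/2$ in both cases, and $|z_i|\le2\sqrt2$.

*Step 2: covariance.* Averaging over $\theta_0$ removes the cross terms between harmonics. Relative to the first harmonic, harmonic $j\in H_J$ has weight

$$w_j(R)=\mathbf 1\{4JR\le\Omega\}\,\frac{\chi(jR/\Omega)^2}{j^2\chi(R/\Omega)^2}\le\frac3{j^2}\,\mathbf 1\{jR\le\Omega\}.$$

Substituting $r=jR$ shows that the unrounded feature has second moment $K[f+Tf]$, where

$$Tf(r)=\mathbb E\sum_{j\in H_J}w_j(r/j)\,\frac{f(r/j)}j .$$

The rounding errors are conditionally independent and centered, so they add a diagonal matrix. The phase is uniform at every data point, so this matrix is a multiple $\varepsilon I$ of the identity.

*Step 3: rounding variance.* We have $JM\ge\max\{J,q-J\}\ge q/2$. Suppose first that $J\eta\le1/4$. Fix $\theta$, let $Y=S_J(\theta+\eta\xi)$, and let $[u,v]$ be a gap between consecutive values of $S_J$ that contains $y=\mathbb EY=\varphi(\theta)$. Since $(Y-u)(Y-v)\ge0$, we have $(y-u)(v-y)\le\operatorname{Var}Y$. By Parseval's identity, the average of $\operatorname{Var}Y$ over $\theta$ is

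$$\frac{a_J^2}2\sum_{j\in\{1\}\cup H_J}\frac{1-\chi(j\eta)^2}{j^2}\ \le\ 12\eta^2+\frac2J\int_0^\infty\min\{12\eta^2,s^{-2}\}\,ds\ \le\ \frac{17\eta}J .$$

By Lemma 7, the average rounding variance is at most $170\eta/(JM^2)\le680J\eta/q^2$.

Suppose instead that $J\eta>1/4$. The gaps have length at most $\pi/J$, so Lemma 7 bounds the variance by $10\pi^2/q^2\le680J\eta/q^2$.

Multiplying by $2\mu/a^2\le8\mu$ and averaging gives $\varepsilon\le5440\,q^{-2}\,\mathbb E[J/\Omega]\int rp(r)\,dr$. This proves (5).

*Step 4: harmonics.* By Step 2,

$$Tp(r)\le3\,\mathbb E\Big[\mathbf 1\{\Omega\ge r\}\sum_{j\in H_J}j^{-3}p(r/j)\Big].$$

For $r\le r_0$, (4) gives $p(r/j)\le Bjp(r)$. Since $\sum_{j\in H_J}j^{-2}\le4/J^2$, the first bound in (6) follows.

For the second bound, let $\hat g(s)=g(r_0)s/r_0$ for $s\le r_0$, and $\hat g(s)=g(s)$ otherwise. Then $g\le B\hat g$, the function $\hat g(s)/s$ is non-increasing, and $G=\int_0^\infty\hat g(s)\,ds/s$ is finite. For $j\in H_J$ and $u\in[j,j+J]\subseteq[j,2j]$, monotonicity gives $\hat g(r/j)/j\le4\hat g(r/u)/u$. These intervals cover each point at most twice. Therefore

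$$\sum_{j\in H_J}j^{-3}p(r/j)=r^{-2}\sum_{j\in H_J}\frac{g(r/j)}j\le\frac{8B}{Jr^2}\int_0^\infty\hat g(r/u)\,\frac{du}u=\frac{8BG}{Jr^2}.\qquad∎$$

### C.2 Proof of Theorem 2

We choose the law of $(J,\Omega)$ so that the harmonics use at most half of the spectral density. We then subtract them from the sampling density.

*Step 1: the law of $(J,\Omega)$.* Fix an integer $J_0\ge\sqrt{2C_0}$, and put

$$\psi(r)=\frac{g(\max\{r,r_0\})}{2C_0},\qquad\Psi(r)=\int_0^r\psi(s)\,ds .$$

The function $\psi$ is non-increasing and tends to zero, so $r/\Psi(r)\to\infty$. By continuity, there is $q_0\ge2J_0+4$ such that for each $q\ge q_0$, some $\Omega_*\ge r_0$ satisfies $\Omega_*/\Psi(\Omega_*)=q/2$. Assume $q\ge q_0$ for now, and write $\Psi_*=\Psi(\Omega_*)$.

Let $\sigma$ be the measure supported on $[r_0,\Omega_*]$ with $\sigma([r,\Omega_*])=\psi(r)$ for $0<r\le\Omega_*$. By Fubini's theorem, $\int\omega\,\sigma(d\omega)=\Psi_*$. Draw $\Omega$ from the probability measure $\omega\,\sigma(d\omega)/\Psi_*$, and set

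$$J=J_0+\lceil\Omega/\Psi_*\rceil\le q-1 .$$

Then

$$\mathbb E\big[\mathbf 1\{\Omega\ge r\}/J\big]\le\psi(r),\qquad\mathbb E[J/\Omega]\le\frac{1+(J_0+1)\psi(r_0)}{\Psi_*}.\tag{7}$$

By (6), the first inequality and $J\ge J_0$ imply $Tp\le p/2$.

*Step 2: removing the bias.* Positivity of $T$ gives $T^ip\le2^{-i}p$. Hence

$$f=\sum_{i\ge0}T^{2i}(p-Tp)$$

is a convergent sum of nonnegative terms. Telescoping gives $f+Tf=p$, and $p/2\le f\le p$. By (5), $\mathbb Ezz^T=K+\varepsilon I$.

*Step 3: comparison with $\Lambda$.* Put $t=1/\Omega_*\le1$, so that $\Psi_*=2/(qt)$. By (5) and (7), $\varepsilon\le C_1t/q$ for a constant $C_1$. Also $\mathbb E(U^Te)^2\le1$ for unit vectors $e$, so $\gamma(t)\le2\int\min\{1,t^2r^2\}p(r)\,dr$. Using $g\le2C_0B\psi$ and $\psi(\Omega_*)\le t\Psi_*$, we obtain

$$\gamma(t)\le2t^2\int_0^{\Omega_*}g(r)\,dr+2t\,g(\Omega_*)\le4C_0(B+1)t^2\Psi_*=C_2t/q ,$$

where $C_2=8C_0(B+1)$. Therefore $\Lambda((C_1+C_2)/q)\ge C_1t/q\ge\varepsilon$.

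For $q<q_0$, use LP-RFFs. They satisfy $|z_i|\le\sqrt2$ and $\mathbb Ezz^T=K+\varepsilon I$ with $0\le\varepsilon\le\delta_b^2\le2$ (Zhang et al., 2019, Appendix C). Since $\Lambda(h)\ge h-2$, the claimed bound holds once $C\ge4q_0$.

*Step 4: concentration.* This step follows Zhang et al. (2019). Let $X=(K+\lambda I)^{-1/2}zz^T(K+\lambda I)^{-1/2}$. Then $0\preceq X\preceq(9n/\lambda)I$, and $\mathbb EX\preceq I$ because $\varepsilon\le\lambda$. So $\|X-\mathbb EX\|$ and $\|\mathbb E(X-\mathbb EX)^2\|$ are both at most $9n/\lambda$. By the matrix Bernstein inequality (Tropp, 2015), the mean $\bar X$ of $m$ independent copies satisfies

$$\mathbb P\big(\|\bar X-\mathbb EX\|>\Delta\big)\le2n\exp\Big(-\frac{m\Delta^2}{2(9n/\lambda)(1+\Delta/3)}\Big)\le\delta .$$

Outside this event, $ZZ^T-K-\varepsilon I$ lies between $-\Delta(K+\lambda I)$ and $\Delta(K+\lambda I)$. This gives $(\Delta,\Delta+\varepsilon/\lambda)$-accuracy. ∎

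## D PROOFS FOR MATÉRN KERNELS

Write $\alpha=2\nu$, and fix an integer $s>\nu$. The frequency $w=RU$ has a Student $t$ distribution with $\alpha$ degrees of freedom. Its first coordinate has density at most $C|w_1|^{-\alpha-1}$, and $\mathbb P(\|w\|>r)\le C_{\nu,d}\,r^{-\alpha}$.

### D.1 The Optimal $\Delta_2$

For large $\Delta_2$ we refine the argument of Appendix B by subtracting local polynomial fits before taking differences.

**Lemma 9.** *Let $\alpha>1$, $\rho\ge1$ and $\lambda\le\gamma(1)/2$. There is a data set on a line such that every $b$-bit $Z$ with $\frac12(K-\lambda I)\preceq ZZ^T\preceq\rho K+\tau I$, where $\tau\ge0$, has*

$$\tau\ge c\,\varepsilon_b\,\rho^{-1/(\alpha-1)}.$$

*Proof. Step 1: a difference operator.* For $\ell\ge s$ and $y\in\mathbb C^{\ell+1}$, let $P_y$ be the least squares fit to $y_0,\dots,y_\ell$ at the nodes $i/\ell$ by a polynomial of degree less than $s$. The normalized Gram matrices of the monomials at these nodes are positive definite, and they converge to a positive definite limit as $\ell\to\infty$. Also, subtracting a constant from $y$ does not change $P_y'$. Hence there is $C_s$, independent of $\ell$, with

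$$\max_{[0,1]}|P_y'|\le C_s\max_i|y_i-y_0| .\tag{8}$$

Let $\ell=Aq$ for a fixed integer $A\ge\max\{s,2C_s\}$. Take the data $0,te_1,2te_1,\dots,e_1$, where $1/t$ is a multiple of $\ell$ chosen below. Then $n\le2/t$. Divide the $1/t$ steps into blocks of $\ell$ steps. On each block, define

$$(Dy)_i=(y_i-y_{i-1})-\big(P_y(\tfrac i\ell)-P_y(\tfrac{i-1}\ell)\big).$$

Taking the least squares residual is a contraction, and each point lies in at most two blocks. So $\|D\|^2\le8$.

*Step 2: the features.* For a $b$-bit vector $z$, Lemma 5 and (8) give

$$\operatorname{osc}(z)\le\sqrt q\,\|Dz\|+qC_s\operatorname{osc}(z)/\ell\le\sqrt q\,\|Dz\|+\operatorname{osc}(z)/2 .$$

Thus $\operatorname{osc}(z)^2\le4q\|Dz\|^2$. Let $v$ equal $1$ at the first point, $-1$ at the last, and $0$ elsewhere. Then $\|Z^Tv\|^2\ge\gamma(1)-\lambda\ge\gamma(1)/2$. It follows that $\|DZ\|_F^2\ge\gamma(1)/(8q)$.

*Step 3: the kernel.* We have $\operatorname{tr}(DKD^T)=\mathbb E\|Dy\|^2$ for $y_i=e^{\mathrm iw_1ti}$. By (8), $|(Dy)_i|$ is at most $1+C_s$ times the largest increment of $y$ in its block. These increments are at most $\min\{2,|w_1|t\}$.

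The operator $D$ annihilates polynomials of degree less than $s$. We may therefore first subtract the Taylor polynomial of $x\mapsto e^{\mathrm iw_1x}$ at the start of the block. The remainder has increments at most $|w_1|t\,(|w_1|\ell t)^{s-1}$. Combining the two bounds gives

$$|(Dy)_i|\le C\min\{1,|w_1|t\}\,\min\{1,|w_1|\ell t\}^{s-1}.$$

Sum over the $1/t$ steps and substitute $u=|w_1|t$:

$$\operatorname{tr}(DKD^T)\le Ct^{\alpha-1}\int_0^\infty\min\{1,u^2\}\min\{1,\ell u\}^{2s-2}u^{-\alpha-1}\,du\le Ct^{\alpha-1}V .$$

Splitting the integral at $1/\ell$ and $1$ shows that we can take $V=1$ for $\alpha<2$, $V=b$ for $\alpha=2$, and $V=q^{\alpha-2}$ for $\alpha>2$. In each case, $(qV)^{-1/(\alpha-1)}=q\varepsilon_b\le1/q$.

*Step 4: the choice of $t$.* Lemma 6 now gives

$$\frac{\gamma(1)}{8q}\le C\rho\,t^{\alpha-1}V+\frac{16\tau}t .$$

Put $t_0=c\,q\varepsilon_b\,\rho^{-1/(\alpha-1)}$. For small $c$, the first term on the right is at most $\gamma(1)/(16q)$ whenever $t\le t_0$, and also $t_0\le1/\ell$. We can therefore choose an admissible $t\in[t_0/2,t_0]$. Then $\tau\ge\gamma(1)t/(256q)$, which proves the lemma. ∎

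*Proof of Theorem 3. Lower bound.* Suppose $\Delta_2$ is attainable on every data set.

- If $\Delta_2\le1$, Theorem 1 on a fine one-dimensional grid gives $\Delta_2\ge c\varepsilon_b/\lambda$.
- If $\Delta_2>1$ and $\lambda>\gamma(1)/2$, the same bound holds because $\varepsilon_b\le1$.
- Otherwise, apply Lemma 9 with $\rho=2\Delta_2$ and $\tau=\Delta_2\lambda$. This gives $\Delta_2^{\alpha/(\alpha-1)}\ge c\varepsilon_b/\lambda$.

*Upper bound.* Theorem 2 and Fact 1 give $(0,C\varepsilon_b/\lambda)$-accuracy. It remains to treat $\lambda<\varepsilon_b$. Put $\rho=(\varepsilon_b/\lambda)^{1-1/\alpha}>1$, and apply Lemma 8 with $f=p$ and the following parameters.

| Case | $J$ | $\Omega$ |
|---|---|---|
| $1<\alpha<2$ | $q-1$ | $(\rho q)^{1/(\alpha-1)}$ |
| $\alpha=2$ | uniform on $\{1,2,4,\dots,2^{b-1}\}$ | $\rho bJ$ |
| $\alpha>2$ | $1$ | $\rho^{1/(\alpha-1)}$ |

In each case,

$$\mathbb E\big[\mathbf 1\{\Omega\ge r\}/J\big]\le2\rho\,r^{1-\alpha},\qquad q^{-2}\,\mathbb E[J/\Omega]\le\varepsilon_b\,\rho^{-1/(\alpha-1)}=\rho\lambda .$$

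For $\alpha\ne2$, the first inequality uses $\mathbf 1\{\Omega\ge r\}\le(\Omega/r)^{\alpha-1}$. For $\alpha=2$, it is a geometric sum over $J\ge r/(\rho b)$.

Since $p(r)\ge cr^{-\alpha-1}$ for $r\ge r_0$, (6) gives $Tp\le C\rho p$. By (5),

$$K\preceq\mathbb Ezz^T\preceq K+C\rho(K+\lambda I).$$

Fact 1 then gives a $(0,C\rho)$-accurate $b$-bit matrix. ∎

### D.2 The Optimal Number of Features

The next lemma is a standard eigenvalue estimate. We include a proof for our class of data sets.

**Lemma 10.** *Under the assumptions of Theorem 4, $\operatorname{tr}(K(K+\lambda I)^{-1})\le Cm_0$, and at least $cm_0$ eigenvalues of $K$ exceed $\lambda$.*

*Proof.* For the first claim, let $L=\lceil N^{1/(\alpha+d)}\rceil$. The matrix $K$ is the Gram matrix of the random variables $e^{\mathrm iw^Tx_i}$ in $L^2$. In each cell of side $1/L$, interpolate $x\mapsto e^{\mathrm iw^Tx}$ on an equispaced tensor grid of $s^d$ nodes. The error is at most $C\min\{1,\|w\|/L\}^s$, and its mean square is at most $CL^{-\alpha}$.

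All the interpolants lie in the span of $(sL)^d$ fixed random variables. By the Eckart–Young theorem, the eigenvalues of $K$ after the first $(sL)^d$ sum to at most $CnL^{-\alpha}$. So the trace is at most $(sL)^d+CNL^{-\alpha}\le Cm_0$.

For the second claim, let $L=\lfloor c'N^{1/(\alpha+d)}\rfloor$ with $c'$ small. The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Wendland, 2005, Corollary 10.13).

Fix a smooth function $\zeta$ that equals $1$ on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. Consider $F(x)=\sum_ju_j\zeta(Lx-j)$, where $j$ ranges over the vectors in $\{0,\dots,L-1\}^d$ with even coordinates. There are at least $(L/2)^d$ terms, and their supports are disjoint. For each integer $l\ge0$, the squared Sobolev norm of $F$ of order $l$ is at most $C_lL^{2l-d}\|u\|^2$. Interpolating between integer orders gives $\|F\|_{\mathcal H}^2\le CL^\alpha\|u\|^2$.

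Since the data are spread, $\sum_iF(x_i)^2\ge\beta nL^{-d}\|u\|^2$. The eigenvalues of $K$ are the squared singular values of the evaluation map $\mathcal H\to\mathbb R^n$. By the min-max principle, at least $(L/2)^d$ of them are at least $cnL^{-\alpha-d}$. This exceeds $\lambda$ when $c'$ is small. ∎

*Proof of Theorem 4. Lower bound.* Accuracy implies $ZZ^T\succeq\frac12(K-\lambda I)$. So $m$ is at least the number of eigenvalues of $K$ above $\lambda$, which is the rank bound of Zhang et al. (2019). Lemma 10 gives $m\ge cm_0$.

It remains to show that $m\ge cN\varepsilon_b$ when $N\varepsilon_b>m_0$. In this case $\nu>1/2$, $\varepsilon_b^{-1}<N^{\alpha/(\alpha+d)}$, and $b\le C\log N$. Theorem 1 needs the data to be spread up to a resolution of order $2^{-b}/\varepsilon_b$. This quantity equals $\varepsilon_b^{-1/\alpha}$ for $\nu<1$, and it is at most $\sqrt b\,\varepsilon_b^{-1/2}$ for $\nu\ge1$. Both are covered by our assumption. Theorem 1 with $\Delta_2=1$ therefore gives $m\ge cN\varepsilon_b$.

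*Upper bound.* Use Theorem 2 if $\nu>1/2$, and Fact 3 otherwise. With Fact 1, we obtain a finite $b$-bit matrix $Z_0$ such that $Z_0Z_0^T=K+\varepsilon I$ and $\varepsilon\le C'\varepsilon_b\le\lambda/2$.

Let $A=Z_0^T(K+\lambda I)^{-1/2}$. Then $\|A\|\le1$, and Lemma 10 gives $\|A\|_F^2\le Cm_0+N\varepsilon$. Take $\Pi$ from Fact 2, and let $Z$ consist of the nonzero columns of $Z_0\Pi$. This matrix is $b$-bit, has $O(m_0+N\varepsilon_b)$ columns, and satisfies

$$-\tfrac12(K+\lambda I)\preceq ZZ^T-K-\varepsilon I\preceq\tfrac12(K+\lambda I).$$

Since $0\le\varepsilon\le\lambda/2$, it is $(1/2,1)$-accurate. ∎
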